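# How Wide Must a Task-Specific Representation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-specific representation learning (TSRL) gives each ambiguous mention its own ReLU layer and feeds all of these layers to one entity classifier. Millions of tasks must therefore share the same $R$ hidden coordinates. We ask how large $R$ must be for the regularized training objective to come within a factor $1+\varepsilon$ of its value at unlimited width. With at most $k$ candidate entities and $n\ge 2k$ instances per task, the worst-case answer is

$$R=n\,k^{(1+o(1))\,\pi/\sqrt{2\varepsilon}}\qquad (k\to\infty,\ \varepsilon\to0).$$

It does not depend on the number of tasks, entities or raw features. The upper bound comes from a compression scheme that preserves every training score exactly. The lower bound holds for the original architecture and hinge loss, and matches the leading constant in the exponent.

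## Introduction and Related Work

Named entity disambiguation consists of a very large number of small classification problems. Each alias defines a task, and the labels of that task are the few entities known by the alias. Tasks interact because their candidate sets overlap.

Multitask representation learning (MTRL) (Maurer, Pontil, and Romera-Paredes 2016) would use a common first layer and a separate classifier for each alias. (Kar et al. 2018) reversed this order, arguing that a common representation must be wide while each alias needs few features. Their method, TSRL, performs well with $R=100$. However, the shared classifier ties the hidden coordinates of overlapping tasks together, and these ties extend across the knowledge graph. It is not evident that any fixed width remains adequate as tasks are added.

Known width bounds do not settle this. Representer theorems for weight decay (Jacot et al. 2022; Shenouda et al. 2024) give optimal networks whose width grows with the total sample size, and hence with the number of tasks. Sampling hidden units (Barron 1993) fails because different tasks may use disjoint sets of units. Gaussian rank reduction (So, Ye, and Zhang 2008) mixes units, which does not commute with a ReLU. (Allen-Zhu et al. 2014) observed that nonnegative matrices cannot serve as Johnson–Lindenstrauss maps. (Abbasi, Klingler, and Netzer 2020) compress families of nonnegative vectors, to a dimension that grows with the size of the family. We know of no earlier width bound for TSRL that is uniform in the number of tasks.

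Our proofs borrow several ideas. Spreading a vector over a long range of logarithmic scales comes from entanglement embezzlement (van Dam and Hayden 2003; Dinur, Steurer, and Vidick 2013). Shared randomness with rounded log-weights appears in consistent sampling (Ioffe 2010). The sine window and its extremal property go back to (Fejér 1916). We also use hashing in the manner of (Weinberger et al. 2009), and we measure ReLU cost by second differences, following (Savarese et al. 2019).

**Our contributions:** We show that any TSRL network can be narrowed to a width depending only on $n$, $k$ and $\varepsilon$, with the same training scores and at most $1+\varepsilon$ times the weight penalty (Theorem 5). We then construct datasets on which every substantially narrower network misses this target (Theorem 6). Together these determine the required width, including the leading constant of its exponent (Theorem 7). For comparison, MTRL admits no bound uniform in the number of tasks, and TSRL with a linear first layer needs only width $O(k/\varepsilon)$.

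## Methods

### Problem definition and notation

There are $U$ tasks. Task $u$ has a candidate set $Y_u$ with $2\le|Y_u|\le k$, and $n_u\le n$ instances $(x_{ui},y_{ui})\in\mathbb R^D\times Y_u$. A network of **width** $R$ consists of a vector $w_y\in\mathbb R^R$ for each entity and a matrix $H_u\in\mathbb R^{R\times D}$ for each task. Its **scores** and **cost** are

$$g_{uy}(x)=\langle w_y,[H_ux]_+\rangle\quad(y\in Y_u),\qquad C=\sum_y\|w_y\|^2+\sum_u\|H_u\|_F^2 .$$

The objective is

$$J=\frac1U\sum_u\frac1{n_u}\sum_i\Big[1+\max_{y\in Y_u\setminus\{y_{ui}\}}[g_{uy}(x_{ui})]_+-[g_{uy_{ui}}(x_{ui})]_+\Big]_++\lambda C. \tag{1}$$

This is objective (5) of (Kar et al. 2018), with the usual exclusion of the gold label from the maximum. Their two regularization constants can be made equal by rescaling the layers in opposite directions.

Let $J_R$ be the minimum of (1) at width $R$, and let $J_\infty=\inf_RJ_R$. Define $R^*(k,n,\varepsilon)$ to be the least $R$ such that $J_R\le(1+\varepsilon)J_\infty$ for every such dataset and every $\lambda>0$. No limit is placed on the numbers of tasks, entities or features.

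### MTRL baseline

In MTRL, the matrix $H$ is common and each task has its own classifier vectors.

**Claim 1.** *For each $U$ there is a dataset with $k=2$, $n=3$ and $D=2$ on which MTRL has $J_R/J_\infty\to\infty$ as $\lambda\to0$, for every $R<U/2$.*

*Proof.* Take $U$ disjoint closed arcs in an open semicircle. Give each task the endpoints of its arc with one label, and the midpoint with the other. A hidden unit has at most two kink directions, so for $R<U/2$ some arc contains none. Scores are linear on the cone over that arc, so one of its three instances has loss at least 1. Thus $J_R\ge1/(3U)$. A network with a kink just before every input can fit arbitrary scores, so $J_\infty=O(\lambda)$. □

### Linear TSRL baseline

We use the mean of the inverse Wishart distribution (Muirhead 1982). If $G$ is a standard Gaussian $k'\times m$ matrix and $m\ge k'+2$, then

$$\mathbb E(GG^\top)^{-1}=I/(m-k'-1). \tag{2}$$

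**Claim 2.** *If $[H_ux]_+$ is replaced by $H_ux$, then $J_R\le(1+\varepsilon)J_\infty$ for all $R\ge(k+1)(1+1/\varepsilon)$.*

*Proof.* Given a network of any width, draw a standard Gaussian matrix $\Gamma$ with $R$ columns and put $w_y'=\Gamma^\top w_y/\sqrt R$. Let the rows of $P$ be an orthonormal basis for the span of $\{w_y:y\in Y_u\}$. Put $G=P\Gamma$ and $H_u'=\sqrt R\,G^\top(GG^\top)^{-1}PH_u$. All scores are unchanged. By (2), the expected cost is at most $CR/(R-k-1)$. □

### Narrowing a ReLU network

Fix a network, an integer $M\ge3$ and $\delta\in(0,1/2]$. Set

$$\theta=\pi/M,\qquad b=k/\delta^2,\qquad \sigma=\theta^2/\sqrt b .$$

Write $w_y=\|w_y\|\bar w_y$. Write row $j$ of $H_u$ as $\|H_u\|_F\,h_{uj}v_{uj}$, where $h_{uj}\ge0$ and $\|v_{uj}\|=1$. Then $\bar w_y$ and $h_u$ are unit vectors. Zero vectors and zero coordinates contribute nothing and are omitted below.

Let $s_{uj}$ be an **even** integer nearest to $-\log_bh_{uj}^2$. Let $s_{yj}$ be an **odd** integer nearest to $-\log_b\bar w_{yj}^2$. The opposite parities ensure that two squared weights whose ratio lies strictly between $1/b$ and $b$ receive levels differing by exactly one.

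Let $\chi(s)=\sqrt{2/M}\sin(\theta s)$ for integers $0\le s\le M$, and $\chi(s)=0$ otherwise. For $z=(j,s)$ with $s\in\mathbb Z$, define

$$\nu_z=\frac{\sigma b^{-s}}2,\qquad a_u(z)=\frac{h_{uj}\chi(s-s_{uj})}{\sqrt{\nu_z}},\qquad \beta_y(z)=\frac{\bar w_{yj}\chi(s-s_{yj})}{\sqrt{\nu_z}} .$$

These satisfy $\sum_z\nu_za_u(z)^2=\sum_z\nu_z\beta_y(z)^2=1$.

To generate one new hidden unit, draw independent Poisson variables $N_z$ with means $\nu_z$, common to all tasks and entities.

1. Entity $y$ receives the weight $\|w_y\|\sum_z\beta_y(z)(N_z-\nu_z)$.
2. If the total count on the support of $a_u$ is exactly one, at $z=(j,s)$, task $u$ receives the row $\|H_u\|_F\,a_u(z)v_{uj}$. Otherwise it receives the zero row.

The **sketch** consists of $R_1=\lceil2nb^M/\sigma^3\rceil$ independent such units, with all weights divided by $\sqrt{R_1}$. Its expected cost is at most $C$.

## Analysis

We show that the sketch nearly multiplies all scores by $\cos\theta$, and that the remaining error can be removed cheaply.

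Regard functions on the inputs of task $u$ as vectors in $\mathbb R^{n_u}$. Let $f_{uj}=([\langle v_{uj},x_{ui}\rangle]_+)_i$. On the span of these vectors define the norm

$$|f|_u=\min\Big\{\sum_j|c_j|:\ f=\sum_jc_jf_{uj}\Big\}.$$

A basic optimal solution of this linear program has at most $n$ nonzero terms. Let $\hat g$ denote the scores of the sketch, and define the residuals by

$$\cos\theta\cdot g_{uy}-\hat g_{uy}=\|w_y\|\,\|H_u\|_F\,\Delta_{uy}.$$

**Lemma 3.** *For all $u$ and $y\in Y_u$, we have $\mathbb E|\Delta_{uy}|_u^2\le(12\sigma)^2$.*

*Proof.* Drop the indices $u,y$ where possible, and normalize $\|w_y\|=\|H_u\|_F=1$. There are three sources of error.

*Window error.* Let $\Phi(t)=\sum_s\chi(s)\chi(s+t)$. Then $\Phi(0)=1$ and $\Phi(\pm1)=\cos\theta$. By the triangle inequality,

$$0\le1-\Phi(t)=\tfrac12\|\chi-\chi(\cdot+t)\|^2\le t^2(1-\cos\theta)\le t^2\theta^2/2 .$$

With $t_j=|s_{uj}-s_{yj}|$, which is odd, put

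$$F=\sum_{z=(j,s)}\nu_za(z)\beta(z)f_j=\sum_jh_j\bar w_j\Phi(t_j)f_j .$$

Terms with $t_j=1$ agree with those of $\cos\theta\cdot g$. If $t_j\ge3$, then $h_j^2$ and $\bar w_j^2$ differ by a factor of at least $b^{t_j-2}$. Hence $h_j|\bar w_j|\le b^{-(t_j-2)/2}(h_j^2+\bar w_j^2)$. Since $b\ge8$, we have $t^2b^{-(t-2)/2}\le9/\sqrt b$ for odd $t\ge3$. Summing gives $|F-\cos\theta\cdot g|_u\le9\sigma$.

*Collision error.* The support $S$ of $a$ has mass

$$\nu(S)\le\sigma\sum_jb^{-s_{uj}-1}\le\sigma\sum_jh_j^2=\sigma .$$

Let $X$ be the score vector of one unit before division by $\sqrt{R_1}$. Counts outside $S$ are independent of the task's row and enter with mean zero. Therefore

$$\mathbb EX=e^{-\nu(S)}\Big(F-\sum_{z\in S}\nu_z\beta(z)\cdot\sum_{z=(j,s)\in S}\nu_za(z)f_j\Big).$$

By Cauchy–Schwarz, $|F|_u\le1$ and each of the two sums has norm at most $\sqrt\sigma$. So $|\mathbb EX-F|_u\le2\sigma$.

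*Sampling error.* By the theorem of (John 1948), a normed space of dimension at most $n$ has a Euclidean norm with $\|f\|_*\le|f|_u\le\sqrt n\|f\|_*$. We have $a(z)^2\le2b^M/\sigma$, and the entity weight has second moment 1. Thus $\mathbb E\|X\|_*^2\le2b^M/\sigma$. Since $\hat g$ is the mean of $R_1$ independent copies of $X$,

$$\mathbb E|\hat g-\mathbb EX|_u^2\le 2nb^M/(\sigma R_1)\le\sigma^2 .$$

The three errors add up to $12\sigma$. □

**Lemma 4.** *Fix the residuals and $\gamma>0$. There is a random network of width $4nk^2(k+2)$ whose training scores almost surely equal $\|w_y\|\|H_u\|_F\Delta_{uy}$, and whose expected cost is at most*

$$4\gamma\sum_y\|w_y\|^2+\frac2\gamma\sum_u\|H_u\|_F^2\sum_{y\in Y_u}|\Delta_{uy}|_u^2 .$$

*Proof.* Put $T=nk(k+2)$. Color the entities independently and uniformly with $k$ colors, and reserve $4T$ units for each color. Entity $y$ draws a standard Gaussian row $G_y\in\mathbb R^{2T}$. It uses the weights $\sqrt{\gamma/T}\,\|w_y\|(G_y,-G_y)$ on its color's block, and zero elsewhere. This gives the first term.

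Fix a task $u$ and a color, and let $Y'$ be the task's candidates of that color. Expand each $\Delta_{uy}$, $y\in Y'$, optimally. This produces at most $nk$ nonzero terms $c_pf_{uj_p}$, each belonging to a label $y_p$. Put

$$A=\sum_p|c_p|=\sum_{y\in Y'}|\Delta_{uy}|_u .$$

Independently of $G$, assign disjoint sets of $k+2+\lfloor T|c_p|/A\rfloor$ columns to the terms. At most $2T$ columns are used.

Let $G^{(p)}$ be the submatrix with rows $Y'$ and the columns of term $p$. Let $\xi_p$ be the least-norm solution of $G^{(p)}\xi_p=c_pe_{y_p}$. By (2), $\mathbb E\|\xi_p\|^2\le|c_p|A/T$. For each column $t$ of term $p$, the task places the row

$$\sqrt{T/\gamma}\,\|H_u\|_F\,|\xi_{pt}|\,v_{uj_p}$$

on the positive or negative copy of that column, according to the sign of $\xi_{pt}$. This supplies term $p$ to label $y_p$ and nothing to the other candidates.

The expected cost for this task and color is at most $\|H_u\|_F^2A^2/\gamma$. Averaged over the coloring, the sum of $A^2$ over colors is at most

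$$\sum_{y\in Y_u}|\Delta_{uy}|_u^2+\frac1k\Big(\sum_{y\in Y_u}|\Delta_{uy}|_u\Big)^2\le2\sum_{y\in Y_u}|\Delta_{uy}|_u^2 .\qquad\square$$

**Theorem 5.** *Let $M\ge3$ be an integer and $\delta\in(0,1/2]$. For every network of cost $C$, there is a network with the same training scores, width at most $nM^6(k/\delta^2)^{M+2}$, and cost at most*

$$\frac{1+36\delta\pi^2/M^2}{\cos(\pi/M)}\,C .$$

*Proof.* Concatenate the sketch with the network of Lemma 4, taking $\gamma=9\sqrt k\,\sigma=9\delta\theta^2$. The training scores are exactly $\cos\theta\cdot g$. By Lemma 3, the expected cost is at most $(1+36\delta\theta^2)C$, so some outcome meets this bound. Divide both layers by $\sqrt{\cos\theta}$. The width is $R_1+4nk^2(k+2)\le nM^6b^{M+2}$. □

Theorem 5 does not involve the loss, and it uses only the positive homogeneity of the activation. The next theorem shows that it is essentially optimal already for (1). Its proof is in the appendix.

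**Theorem 6.** *For every $\gamma\in(0,1)$ there is $\varepsilon_\gamma>0$ such that, for all $k\ge8$, $n\ge2k$ and $0<\varepsilon\le\varepsilon_\gamma$,*

$$R^*(k,n,\varepsilon)>\frac n4\,\lfloor k/4\rfloor^{(1-\gamma)\pi/\sqrt{2\varepsilon}} .$$

**Theorem 7.** *Uniformly over $k\ge8$, $n\ge2k$ and sufficiently small $\varepsilon$, we have $R^*(k,n,\varepsilon)=n\,k^{\Theta(1/\sqrt\varepsilon)}$. If $k\to\infty$ and $\varepsilon\to0$, at any relative rates, then uniformly in $n\ge2k$,*

$$R^*(k,n,\varepsilon)=n\,k^{(1+o(1))\pi/\sqrt{2\varepsilon}} .$$

*Proof.* Both lower bounds follow from Theorem 6, the first because $\lfloor k/4\rfloor\ge k^{1/4}$.

Theorem 5 leaves the loss unchanged, so its cost factor bounds $J_R/J_\infty$. For the first upper bound, take $\delta=1/2$ and $M$ a sufficiently large multiple of $\varepsilon^{-1/2}$. For the second, fix $\gamma>0$ and take $\delta=1/\ln k$ and $M=\lceil(1+\gamma)\pi/\sqrt{2\varepsilon}\rceil$. The cost factor is $1+(1+o(1))\pi^2/(2M^2)$, which is eventually below $1+\varepsilon$. The width is $nk^{(1+o(1))M}$. Finally let $\gamma\to0$. □

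Equivalently, when $k$ and $\log_k(R/n)$ are large, the worst relative excess $J_R/J_\infty-1$ is asymptotic to

$$\frac{\pi^2}{2}\left(\frac{\ln k}{\ln (R/n)}\right)^2 .$$

To divide this excess by four, one must square $R/n$.

## Conclusion

Placing the task-specific layer first removes all dependence of the required width on the number of tasks. This supports the parsimony argument of (Kar et al. 2018). With a ReLU layer, however, the worst-case approach to the infinite-width objective is only inverse square-logarithmic, and we have found its leading constant.

These results concern optimal training objectives. They do not address the behavior of SGD or test accuracy. The datasets in the lower bound are very large, and we have not tried to minimize their size.

## Appendix: Proof of Theorem 6

The entities form layers, and each entity is a tuple of entities from the layer below. In a cheap network, entity vectors must be nearly nonnegative, have nearly zero mean, and be close to normalized sums of the vectors below them. At small width, repeated summation is incompatible with the first two properties, so distant layers must be nearly uncorrelated. Fejér's inequality then gives the cost of this decorrelation.

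### Dataset preparation

Set

$$r=\lfloor k/4\rfloor,\quad q=2\lfloor n/4\rfloor\ge n/4,\quad m=\Big\lceil\frac{(1-\gamma)\pi}{\sqrt{8\varepsilon}}\Big\rceil,\quad L=\lceil\varepsilon^{-2}\rceil,\quad \eta=\sqrt\varepsilon<\tfrac14 .$$

It suffices to rule out width $R=qr^{2m}$. After these parameters, we choose $N$ large, then $\Lambda$ large, then $\lambda$ small.

Let $\Omega_0=[N]$ and $\Omega_{\ell+1}=\Omega_\ell^r$, with uniform measures. An element of $\Omega_\ell$ thus has $r^\ell$ **leaves** in $[N]$. Layer $i$ of the entities is $\Omega_{2i}$, for $0\le i\le L$. For a vector-valued function on $\Omega_\ell$, $\|\cdot\|$ denotes the $L^2$ norm. The operator

$$Q\psi(y_1,\dots,y_r)=r^{-1/2}\sum_p\psi(y_p)$$

is an isometry on mean-zero functions.

Given a network, put $\phi(y)=|\Omega_{2i}|^{1/2}w_y$ on layer $i$, and call this function $\phi_i$. The layer costs $\|\phi_i\|^2$. Write $\mu_i=\mathbb E\phi_i$ and $\psi_i=\phi_i-\mu_i$, and let $\phi_i^\pm$ be the coordinatewise positive and negative parts.

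Tasks come in families, each with an index set $\mathcal T$ and a weight $\omega$. For a task in such a family put $\tilde H=(|\mathcal T|/\omega)^{1/2}H_u$. Some indices will be omitted, and there we put $\tilde H=0$. The family then costs $\omega\,\mathbb E\|\tilde H\|_F^2$. Inputs lie in $\mathbb R^{2r+1}$, with basis $e_0,\dots,e_{2r}$.

For each family we record a consequence of **zero loss**. Zero loss implies that the gold score is at least 1 and exceeds every other candidate's score by at least 1.

**Sign tasks** (one family per layer, weight $\eta$). For each $y\in\Omega_{2i}$, the candidates are $y$ and a new dummy entity. There is one input, a positive multiple of $e_0$, with label $y$. Choose its scale so that zero loss implies

$$\langle\phi(y),[\tilde He_0]_+\rangle\ge1. \tag{3}$$

**Spread tasks** (one family per layer, weight $\eta$). The indices are pairs $(y,z)\in\Omega_{2i}^2$, omitted unless all their leaves are distinct. The candidates are $y$ and $z$. With $\vartheta=\pi/q$, the inputs are $x_a=\kappa(\cos a\vartheta,\sin a\vartheta,0,\dots,0)$ for $a\bmod 2q$. Even $a$ has label $y$, and odd $a$ has label $z$. This uses $2q\le n$ instances.

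For a function $F$, let $\mathcal D_aF=F(x_{a-1})+F(x_{a+1})-2\cos\vartheta\,F(x_a)$. This annihilates linear functions. For a unit vector $v$ in the plane of the inputs, the sine addition formula gives

$$\mathcal D_a[\langle v,\cdot\rangle]_+=\kappa[\sin(\vartheta-\vartheta_a)]_+ ,$$

where $\vartheta_a\in[0,\pi/2]$ is the angle between $x_a$ and the line $v^\perp$. This is at most $\kappa\sin\vartheta$, and it vanishes except at one or two consecutive residues $a\bmod q$.

For $F=g_{uy}-g_{uz}$, zero loss gives $(-1)^{a+1}\mathcal D_aF\ge2+2\cos\vartheta$. Let $I_a$ be the set of units contributing positively to the left side. Since $q$ is even, the sets $I_0,\dots,I_{q-1}$ are disjoint. Put $d=(\phi(y)-\phi(z))/\sqrt2$, and let $h_t$ be the norm of row $t$ of $\tilde H$. Choose $\kappa$ so that the resulting inequalities read

$$\sum_{t\in I_a}|d_t|h_t\ge1/q\qquad(0\le a<q). \tag{4}$$

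**Link tasks** (one family for each $1\le i\le L$, weight $1-2\eta$). A **context** $c$ is an $r$-tuple over $\Omega_{2i-1}$ with one position left blank. Filling the blank with $\alpha$ gives $c[\alpha]\in\Omega_{2i}$.

An index consists of two elements $\alpha=(y_1,\dots,y_r)$ and $\alpha'=(z_1,\dots,z_r)$ of $\Omega_{2i-1}$, together with contexts $c_1,\dots,c_r$. It is omitted unless all its leaves are distinct. Put $y_{r+p}=c_p[\alpha]$ and $z_{r+p}=c_p[\alpha']$. The candidates are the $4r\le k$ entities $y_p,z_p$.

For $1\le p\le2r$ and $s,s'\in\{\pm1\}$, include the input $s\tau_pe_0+s'\Lambda e_p$. Its label is $y_p$ if $s=1$, and $z_p$ otherwise. This uses $8r\le n$ instances.

Add the four margin inequalities for a given $p$. The inputs occur in antipodal pairs and $[v]_+-[-v]_+=v$, so we get $\tau_p\langle w_{y_p}-w_{z_p},H_ue_0\rangle\ge2$. Choose $\tau_p>0$ so that this reads

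$$\langle\phi(y_p)-\phi(z_p),\tilde He_0\rangle\ge\sqrt{2/r}\qquad(1\le p\le2r). \tag{5}$$

### A wide network

**Lemma 8.** *For $N$ and $\Lambda$ large enough, some network has zero loss and cost at most $2L+2$.*

*Proof.* Give each $a\in[N]$ its own block of $q$ units, and let $\phi(a)$ be the normalized indicator of that block. Extend $\phi$ to every $\Omega_\ell$ by applying $Q$. Then $\|\phi(y)\|\ge1$, with equality when the leaves of $y$ are distinct. Also $\|\phi_i\|^2=1+(r^{2i}-1)/N$. Dummy entities get zero weights.

A sign task uses $\tilde He_0=\phi(y)/\|\phi(y)\|^2$, with its other columns zero.

For a spread task, let $v_a$ be a unit vector in the input plane perpendicular to $x_a$, for $0\le a<q$. Divide the units supporting $\phi(y)$ equally among the directions $\pm v_a$ with $a$ odd. Divide those supporting $\phi(z)$ equally among the directions $\pm v_a$ with $a$ even. Take $h_t=|d_t|$. Every step leading to (4) is then an equality, so $(-1)^{a+1}\mathcal D_aF=2+2\cos\vartheta$. Rotational symmetry gives $F(x_{a+1})=-F(x_a)$, and hence $F(x_a)=(-1)^a$. Both scores are nonnegative, so the loss is zero.

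A link task uses $\tilde He_0=(\phi(\alpha)-\phi(\alpha'))/\sqrt2$, which gives equality in (5). Assign the sign $\varsigma_t=1$ to half of each block and $\varsigma_t=-1$ to the other half. Set the remaining entries of row $t$ of $H_u$ to $\varsigma_tA/\Lambda$, where $A=\max_{p,t}\tau_p|(H_ue_0)_t|$. On the input $(p,s,s')$, unit $t$ outputs $A+s\tau_p(H_ue_0)_t$ if $\varsigma_t=s'$, and zero otherwise. So each candidate $y$ has score

$$\tfrac s2\,\tau_p\langle w_y,H_ue_0\rangle$$

plus an offset independent of $s$ and $\Lambda$.

For each $(p,s')$, add a unit used by this task alone, with row $s'e_p/\sqrt\Lambda$. It lets us change these offsets by any fixed amounts at cost $O(1/\Lambda)$. Give $y_p$ and $z_p$ a common large offset, and give the other candidates offset zero. The loss is then zero.

Every task has $\|\tilde H\|_F^2\le1+O(1/\Lambda)$. As $\Lambda$ and $N$ grow, our bound on the total cost tends to $(L+1)(1+2\eta)+L(1-2\eta)=2L+1+2\eta$. □

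Suppose now that $J_R\le(1+\varepsilon)J_\infty$. By Lemma 8, a minimizer of width $R$ has cost at most $(1+\varepsilon)(2L+2)$, and loss $O(\lambda)$ on every instance. Multiplying all $H_u$ by $1+O(\lambda)$ removes the loss. For small $\lambda$, we therefore obtain a zero-loss network of width $R$ with

$$C\le(1+\varepsilon)(2L+3). \tag{6}$$

### The cost of a zero-loss network

For $j\ge0$, define

$$\rho(j)=\rho(-j)=\frac1L\sum_{i=0}^{L-j}\langle Q^{2j}\psi_i,\psi_{i+j}\rangle ,$$

where an empty sum is zero. This is the autocorrelation of the finite sequence $Q^{2(L-i)}\psi_i$, so it is positive definite on $\mathbb Z$. With $d=(\phi(y)-\phi(z))/\sqrt2$ for independent uniform $y,z$ in layer $i$, put

$$B_i=\tfrac12\,\mathbb E\sum_td_t^2\,\mathbf 1[d_t^2>4/q],$$

$$\zeta=\frac1L\sum_{i=0}^L\Big(B_i+\|\mu_i\|^2+\|\phi_i^-\|^2+(\|\phi_i^+\|-1)^2\Big).$$

**Lemma 9.** *For $N$ large enough, every zero-loss network satisfies*

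$$C\ge2L-1+\frac{(1-2\eta)L}2\big(\rho(0)-\rho(1)\big)+\eta L\zeta .$$

*Proof.* Let $\pi_N$ be the largest fraction of omitted indices in a family. It tends to zero as $N\to\infty$. We bound $\mathbb E\|\tilde H\|_F^2$ from below in each family.

*Sign tasks.* By (3), Cauchy–Schwarz and Jensen's inequality, it is at least $\|\phi_i^+\|^{-2}$. Since $x^{-2}\ge2-x^2+(x-1)^2$ for $x>0$, it is at least

$$2-\|\psi_i\|^2-\|\mu_i\|^2+\|\phi_i^-\|^2+(\|\phi_i^+\|-1)^2. \tag{7}$$

*Spread tasks.* Call a unit large if $d_t^2>4/q$. If $I_a$ has no large unit, (4) gives $\sum_{I_a}(d_t^2+h_t^2)\ge2/q$. If it has one, then half of the sum of $d_t^2$ over its large units already exceeds $2/q$. Consequently

$$\|d\|^2+\|h\|^2\ge2+\tfrac12\sum_{t\text{ large}}d_t^2 .$$

At omitted indices this holds without the term 2. As $\mathbb E\|d\|^2=\|\psi_i\|^2$, the bound for the family is

$$2-2\pi_N-\|\psi_i\|^2+B_i. \tag{8}$$

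*Link tasks.* Put $d'=(8r)^{-1/2}\sum_{p=1}^{2r}(\phi(y_p)-\phi(z_p))$. By (5), $\langle d',\tilde He_0\rangle\ge1$, so $\|\tilde H\|_F^2\ge2-\|d'\|^2$. Again this holds without the term 2 at omitted indices.

Decompose $\psi_i=Q\xi+\psi^\perp$ by orthogonal projection onto the image under $Q$ of the mean-zero functions. Then $\mathbb E_c\psi^\perp(c[\alpha])=0$ for every $\alpha$. We have

$$\sqrt8\,d'=(Q\psi_{i-1}+\xi)(\alpha)-(Q\psi_{i-1}+\xi)(\alpha')+r^{-1/2}\sum_{p=1}^r\big(\psi^\perp(c_p[\alpha])-\psi^\perp(c_p[\alpha'])\big).$$

Given $\alpha$ and $\alpha'$, the summands are independent with mean zero. Each has unconditional second moment at most $2\|\psi^\perp\|^2$, as one sees by conditioning on $c_p$. Therefore

$$4\,\mathbb E\|d'\|^2\le\|Q\psi_{i-1}+\xi\|^2+\|\psi^\perp\|^2=\|Q^2\psi_{i-1}+\psi_i\|^2 .$$

Summed over $1\le i\le L$, the bounds for the link families are at least

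$$(2-2\pi_N)L-\tfrac L2\big(\rho(0)+\rho(1)\big). \tag{9}$$

The entity layers cost $L\rho(0)+\sum_i\|\mu_i\|^2$. Add (7) and (8) for every layer with weight $\eta$, and add (9) with weight $1-2\eta$. The claim follows once $2\pi_N(L+1)\le1$. □

Suppose that Theorem 6 fails for some $\gamma$. Then there is a sequence $\varepsilon\to0$, with $k$ and $n$ possibly varying, along which (6) holds at width $R=qr^{2m}$. Lemma 9 gives

$$\tfrac{1-2\eta}2\big(\rho(0)-\rho(1)\big)+\eta\zeta\le2\varepsilon+7/L .$$

Both terms on the left are nonnegative. Hence

$$\zeta\to0,\qquad \rho(0)-\rho(1)\le(4+o(1))\varepsilon. \tag{10}$$

### Decay of correlations

The next lemma is the only place where the width is used.

**Lemma 10.** *Along this sequence, $\rho(0)\to1$ and $\sup_{j\ge m}|\rho(j)|\to0$.*

*Proof.* For a family $v=(v_i)$, write $\|v\|_{\rm av}^2=L^{-1}\sum_i\|v_i\|^2$. By the definition of $\zeta$,

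$$\|\phi^+\|_{\rm av}\to1,\qquad\|\psi-\phi^+\|_{\rm av}\le2\sqrt\zeta,\qquad\|\mathbb E\phi^+\|_{\rm av}\le2\sqrt\zeta .$$

In particular, $\rho(0)=\|\psi\|_{\rm av}^2\to1$.

Let $\bar\psi_i$ be obtained by clipping each coordinate of $\psi_i$ to $[-c,c]$, where $c=\sqrt{8/q}$, and then subtracting its mean. For a mean-zero variable $X$ with an independent copy $X'$, Jensen's inequality gives $\mathbb E[|X|-c]_+^2\le\mathbb E[|X-X'|-c]_+^2$. It follows that $\|\psi_i-\bar\psi_i\|^2\le4B_i$. Also $\|\bar\psi_i\|\le\|\psi_i\|$, and all entries of $\bar\psi_i$ are at most $2c$ in absolute value. Thus, uniformly in $j\ge0$,

$$\rho(j)=\frac1L\sum_i\langle Q^{2j}\bar\psi_i,\phi^+_{i+j}\rangle+O(\sqrt\zeta).$$

Fix $j\ge m$. Let $S_{it}$ and $F_{it}$ be coordinate $t$ of $Q^{2j}\bar\psi_i$ and of $\phi_{i+j}^+$, respectively. Then $S_{it}$ is a normalized sum of $r^{2j}$ independent, identically distributed, centered variables bounded by $2c$. If their variance is $v_{it}$, then

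$$\mathbb ES_{it}^4\le3v_{it}^2+\frac{32v_{it}}{qr^{2j}}\le3\Big(v_{it}+\frac6R\Big)^2 .$$

There are $R$ coordinates, so $\sum_t\|S_{it}\|_4^2\le\sqrt3(\|\psi_i\|^2+6)$. By Hölder's inequality,

$$|\mathbb ES_{it}F_{it}|\le\|S_{it}\|_4\|F_{it}\|_{4/3}\le\|S_{it}\|_4\|F_{it}\|_1^{1/2}\|F_{it}\|_2^{1/2}.$$

Since $F_{it}\ge0$, we have $\|F_{it}\|_1=\mathbb EF_{it}$. Summing over $(i,t)$ by Hölder's inequality with exponents $2,4,4$ gives

$$|\rho(j)|\le O(1)\,\|\mathbb E\phi^+\|_{\rm av}^{1/2}\|\phi^+\|_{\rm av}^{1/2}+O(\sqrt\zeta)=O(\zeta^{1/4}).\qquad\square$$

### End of the proof

We use the following classical inequality.

**Theorem 11** (Fejér 1916). *If a real positive definite sequence $\rho_*$ on $\mathbb Z$ has $\rho_*(0)=1$ and vanishes for $|j|\ge K$, then $\rho_*(1)\le\cos\frac{\pi}{K+1}$.*

Fix $K$ and put $s=\lceil m/K\rceil$. The sequences $j\mapsto\rho(sj)$ are positive definite and uniformly bounded. By Lemma 10, each of their pointwise subsequential limits satisfies the hypotheses of Theorem 11. Hence $\limsup\rho(s)\le\cos\frac\pi{K+1}$.

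Positive definiteness and the inequality $1-\cos sx\le s^2(1-\cos x)$ give $\rho(0)-\rho(s)\le s^2(\rho(0)-\rho(1))$. Since $m\to\infty$,

$$\liminf m^2\big(\rho(0)-\rho(1)\big)\ge K^2\Big(1-\cos\frac\pi{K+1}\Big).$$

The right side tends to $\pi^2/2$ as $K\to\infty$. On the other hand, (10) and the choice of $m$ give

$$\limsup m^2\big(\rho(0)-\rho(1)\big)\le(1-\gamma)^2\pi^2/2 .$$

This contradiction proves Theorem 6. □
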